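# Hidden Convexity of Smooth Almost-Convex Problems with Two-Sided Constraints in Several Variables

Claude

*Autonomous unpublished manuscript*

Krabs proved that an optimization problem is "almost convex" if the first-order optimality condition is sufficient for all right-hand sides. We consider problems on a domain in $\mathbb R^n$ whose constraints include a smooth, nondegenerate, two-sided family depending essentially on at least two index variables. Almost-convexity then forces this family to be quasilinear in suitable local coordinates. Under a compactness assumption the coordinates are global and have convex range. If also a dense set of directions is nondegenerately tangent to the constraint surfaces, the objective is pseudoconvex in these coordinates, and we obtain an exact characterization.

Under the same smoothness, nondegeneracy and compactness assumptions we determine all families of functions of several variables for which local best Chebyshev approximations are always global. The corresponding statement for one variable is false.

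## 1. INTRODUCTION

Let $X$ be a nonempty connected open subset of $\mathbb R^n$ and $I$ a compact Hausdorff space. Given real functions $f$ and $g_j$, $j\in I$, on $X$ and a function $\alpha\in C(I)$, we study the minimization of $f$ on

$$S_\alpha=\{x\in X: g_j(x)+\alpha_j\le 0\ \text{ for all } j\in I\}.$$

A point is *strictly feasible* if all these inequalities are strict. We impose four conditions.

(a) The functions $f$ and $g_j$ are of class $C^1$, and $g_j(x)$ and $g_j'(x)$ are continuous in $(j,x)$. The function $f$ is not constant on any nonempty open set.

(b) There are an open set $T\subseteq\mathbb R^d$ and a $C^\infty$ function $\varphi_t(x)$ of $(x,t)\in X\times T$ such that, for each $t$, both $\varphi_t$ and $-\varphi_t$ occur among the $g_j$.

Write $p(x,t)=\varphi_t'(x)$ and $B(x,t)=\varphi_t''(x)$ for the derivatives in $x$, and put $\partial_a=\partial/\partial t_a$. The functions $t\mapsto p(x,t)h$ are the *tangent functions* at $x$. We say that $(x,t)$ has *rank two* if $p,\partial_ap,\partial_bp$ are linearly independent there for some $a,b$.

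(c) No tangent function with $h\ne0$ vanishes on a nonempty open subset of $T$.

(d) For each $x$ in a dense subset of $X$ there is a $t$ such that $(x,t)$ has rank two.

Two further conditions are used only where they are mentioned.

(d\*) For each $(x,h)$ in a dense subset of $X\times\mathbb R^n$ there is a $t$ such that $(x,t)$ has rank two and $p(x,t)h=0$.

(e) For every nonempty compact $K\subset X$ the following set is compact:

$$\hat K=\{x\in X:\min_K\varphi_t\le\varphi_t(x)\le\max_K\varphi_t\ \text{ for all } t\in T\}.$$

Condition (d) implies $n\ge3$ and $d\ge2$, and asks for no more than two index variables however large $n$ is. If $\varphi$ is analytic and $T$ is connected, then (c) only says that $\partial\varphi/\partial x_1,\dots,\partial\varphi/\partial x_n$ are linearly independent functions of $t$ at each $x$, and (d) need be checked at a single pair $(x,t)$. Condition (d\*) holds if all pairs have rank two and every tangent function has a zero. An example is given by the trigonometric polynomials in two variables of a fixed positive degree with mean zero. Condition (e) holds if the sets $\{x:\sup_t|\varphi_t(x)|\le c\}$ are compact.

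The first-order condition at $\hat x\in S_\alpha$ is that no $h$ satisfies

$$f'(\hat x)h<0\quad\text{and}\quad g_j'(\hat x)h<0\ \text{ for all active } j. \tag{1.1}$$

The following notion is due to Krabs [13].

DEFINITION. The *almost-convex property* holds if, whenever $\hat I\subseteq I$ is closed, $f(x)<f(\hat x)$ and $g_j(x)<g_j(\hat x)$ on $\hat I$, there is an $h$ with $f'(\hat x)h<0$ and $g_j'(\hat x)h<0$ on $\hat I$.

Krabs showed that this property makes the first-order condition sufficient when all feasible points are regular [13, Theorem 2.4], and he proved a converse [13, Theorem 2.5]. We state the converse with only those $\alpha$ that his proof uses. The restriction matters here, because an equality constraint makes the first-order condition vacuous.

THEOREM 1.1 (Krabs). *Suppose that the first-order condition is sufficient for optimality for every $\alpha$ that admits a strictly feasible point. Then the almost-convex property holds.*

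*Proof.* Given $x,\hat x,\hat I$, choose $\delta>0$ with $g_j(x)+\delta\le g_j(\hat x)$ on $\hat I$, and put $\alpha_j=-\max\{g_j(\hat x),g_j(x)+\delta\}$. Then $x$ is strictly feasible, $\hat x$ is feasible but not optimal, and $\hat I$ is active at $\hat x$. Hence (1.1) has a solution. ∎

This theorem says nothing about the direction $h$. Our aim is to show that it comes from a change of variables.

DEFINITION. A function $\psi$ on a convex open set is *quasilinear* if it is monotone on every segment. It is *explicitly quasilinear* if it is constant or strictly monotone on every segment. It is *pseudolinear* if it is of class $C^1$ and

$$\operatorname{sign}(\psi(u)-\psi(\hat u))=\operatorname{sign}\psi'(\hat u)(u-\hat u) \tag{1.2}$$

for all $u,\hat u$. A *linearizing chart* is a $C^\infty$ diffeomorphism $\Phi$ of an open subset of $X$ onto a convex open set such that all $\varphi_t\circ\Phi^{-1}$ are quasilinear. It is *global* if its domain is $X$. We keep the names of all functions when passing to a chart.

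A quasilinear $C^1$ function satisfies (1.2) whenever $\psi'(\hat u)\neq0$. Indeed, $\psi'(\hat u)(u-\hat u)\ge0$ on the open set $\{u:\psi(u)>\psi(\hat u)\}$, so the inequality is strict there. The same applies to $-\psi$, and if $\psi(u)=\psi(\hat u)$, then $\psi$ is constant on the segment.

In Section 2 we construct linearizing charts from a weak sign condition (Theorem 2.6) and deduce our main result (Theorem 2.8). Under (a)–(d) the hypothesis of Theorem 1.1 yields local linearizing charts, and under (e) a global one. Under (d\*) and (e), the almost-convex property holds exactly when it holds with $h=u-\hat u$ in a global linearizing chart. Krabs works in normed spaces and with arbitrary constraints, so our stronger conclusion concerns a narrower class of problems.

In Section 3 we treat Chebyshev approximation (Theorem 3.1), show that (c) and (d) cannot be dropped, and compare the results with earlier work.

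## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR HIDDEN CONVEXITY

Up to Theorem 2.6 only the smooth family $\varphi$ is involved. We assume (c), (d) and the following *sign condition*: for all $x,x'\in X$ there are $\xi\in\{x,x'\}$ and $h\ne0$ such that

$$(\varphi_t(x')-\varphi_t(x))\,p(\xi,t)h\ge0\qquad\text{for all } t\in T. \tag{2.1}$$

A zero of a function of $t$ is *simple* if the gradient does not vanish there. The function changes sign at such a zero. Hence in (2.1) the factor $p(\xi,t)h$ vanishes at every simple zero of the first factor.

DEFINITION. Let $r\in\{1,2\}$. An $r$-dimensional subspace $P\subset\mathbb R^n$ is *nodal at $x$* if there are $t_1,\dots,t_{n-r}\in T$ such that $P=\bigcap_i\ker p(x,t_i)$ and the map $t\mapsto p(x,t)|_P\in P^*$ is a submersion at each $t_i$. A vector $k\neq0$ is nodal if $\mathbb Rk$ is nodal.

Thus $k$ is nodal if $p(x,\cdot)k$ has $n-1$ simple zeros at which the forms $p$ are independent. By the implicit function theorem the nodal pairs $(x,P)$ form an open set, and locally the $t_i$ can be chosen to depend smoothly on $(x,P)$. When $x$ is fixed we omit it from the notation.

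LEMMA 2.1. *Nodal vectors exist at every $x$. Nodal planes exist at $x$ if some $(x,t)$ has rank two. Every nonzero vector in a nodal plane is nodal.*

*Proof.* By (c), the set of $t$ for which $p(t)$ lies in a given proper subspace is nowhere dense. Moreover,

$$\{t: p(t),\partial_ap(t)\text{ are independent for some }a\}\ \text{ is dense in } T, \tag{2.2}$$

since otherwise $\ker p(t)$ would be a fixed hyperplane on some ball.

So for $r=1$, and for $r=2$ under the stated assumption, there is a nonempty open set $O\subseteq T$ on which certain forms $p,\partial_{a_1}p,\dots,\partial_{a_r}p$ are independent. On $O^{n-r}$ consider

$$D_i=\det\big(p(t_1),\dots,p(t_{n-r}),\partial_{a_1}p(t_i),\dots,\partial_{a_r}p(t_i)\big).$$

Keeping $t_i$ fixed and moving the other points slightly, one after another, we see that the open set $\{D_i\ne0\}$ is dense. A tuple at which no $D_i$ vanishes defines a nodal subspace.

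Let $P$ be a nodal plane and $0\ne k\in P$. The points $t_1,\dots,t_{n-2}$ are simple zeros of $p(\cdot)k$. By the submersion property there is a point $t_{n-1}$ close to $t_1$ at which $p|_P$ is a nonzero form annihilating $k$. It is again a simple zero, and $\bigcap_{i\le n-1}\ker p(t_i)=\mathbb Rk$. ∎

LEMMA 2.2. *If $k$ is nodal at $x$, there is a vector $\gamma(k)$, unique modulo $k$, such that $B(t)(k,k)=p(t)\gamma(k)$ at every simple zero $t$ of $p(\cdot)k$.*

*Proof.* Let $t_1,\dots,t_{n-1}$ be as in the definition, and let $t_n$ be any simple zero. The quotient $\delta_s(t)=(\varphi_t(x+sk)-\varphi_t(x))/s$ extends smoothly to $s=0$, with $\delta_0=p(\cdot)k$. It therefore has simple zeros $t_i(s)\to t_i$.

By (2.1), the $n$ forms $p(\xi_s,t_i(s))$ are dependent for some $\xi_s\in\{x,x+sk\}$. Pass to a sequence $s\to0$ on which the same alternative occurs. Since $\delta_s(t_i(s))=0$, Taylor's formula gives

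$$p(\xi_s,t_i(s))k=\mp\tfrac s2B(t_i)(k,k)+o(s),$$

with the same sign for all $i$. Evaluate the forms on a basis $k,e_2,\dots,e_n$, divide the first column by $\mp s/2$, and let $s\to0$. We obtain

$$\det\big(B(t_i)(k,k),\,p(t_i)e_2,\dots,p(t_i)e_n\big)_{i=1}^n=0.$$

The equations $p(t_i)\gamma=B(t_i)(k,k)$, $i\le n-1$, have exactly one solution in the span of $e_2,\dots,e_n$. The vanishing determinant shows that it also solves the equation for $i=n$. ∎

The next lemma is where the second index variable enters. We use repeatedly that a polynomial map $S$ on $\mathbb R^m$, $m\ge2$, with $S(k)\in\mathbb Rk$ on a nonempty open set has the form $S(k)=\rho(k)k$ with a polynomial $\rho$. This follows from the identities $k_iS_j=k_jS_i$.

LEMMA 2.3. *There is a unique family of symmetric bilinear maps $\Gamma_x:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $\operatorname{tr}\Gamma_x(k,\cdot)=0$ for all $k$ such that*

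$$B(x,t)(k,k)=p(x,t)\Gamma_x(k,k)\quad\text{whenever } p(x,t)\ne0,\ p(x,t)k=0. \tag{2.3}$$

*It is of class $C^\infty$ in $x$.*

*Proof.* (1) *Uniqueness.* Fix any $x$, and let $S$ solve (2.3) with $B$ replaced by $0$. Then $S(k,k)\in\mathbb Rk$ for all nodal $k$, so $S(k,k)=\rho(k)k$ with $\rho$ linear. The trace of $S(k,\cdot)$ is $(n+1)\rho(k)/2$. Thus a trace-free solution is unique, and any solution can be made trace-free.

(2) *Existence at a point $x$ as in (d).* Let $P$ be a nodal plane and $0\neq k_0\in P$. Choose linear coordinates in $\mathbb R\times\mathbb R^{n-1}$ with $k_0=(1,0)$, and let $P$ be spanned by $k_0$ and $(0,w_0)$. For small $v$ normalize $\gamma(1,v)=(0,G(v))$. The map $G$ is smooth.

For $(v,w)$ near $(0,w_0)$ the plane $P'$ spanned by $(1,v)$ and $(0,w)$ is nodal. Its points $t_1',\dots,t_{n-2}'$ are simple zeros for each of the vectors $k_s=(1,v+sw)$. By Lemma 2.2,

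$$p(t_i')\,(0,G(v+sw))=B(t_i')(k_s,k_s),$$

and the right side is quadratic in $s$. Hence $(0,G'''(v)(w,w,w))\in P'$, that is, $G'''(v)(w,w,w)\in\mathbb Rw$. Since $n-1\ge2$,

$$G'''(v)(w,w,w)=q_v(w)\,w\qquad\text{for all } w,$$

where $q_v$ is a quadratic form depending smoothly on $v$.

Differentiation in $v$ gives $G^{(4)}(v)(w,w,w,l)\in\mathbb Rw$ for all $l$. In particular $G^{(4)}(v)(w,w,w,w)=c(w)w$ with a polynomial $c$. Differentiating this identity in $w$ gives

$$4G^{(4)}(v)(w,w,w,l)=(c'(w)l)\,w+c(w)\,l .$$

Taking $l$ independent of $w$, we get $c=0$. So near $0$ we have $G(v)=G_2(v)+q(v)v$, where $\deg G_2\le2$ and $q$ is a quadratic form. Define the quadratic map

$$\Gamma(\sigma,v)=\big(-q(v),\ \sigma^2G_2(v/\sigma)\big).$$

Then $\Gamma(1,v)=\gamma(1,v)-q(v)(1,v)$. By homogeneity, $\Gamma(k)\equiv\gamma(k)$ modulo $k$ near $k_0$.

Two quadratic maps that are congruent modulo $k$ on a nonempty open set are congruent everywhere. As $P\setminus\{0\}$ is connected, a single $\Gamma$ represents $\gamma$ on a neighborhood $N$ of $P\setminus\{0\}$.

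Let $t$ belong to the set (2.2). The hyperplane $\ker p(t)$ meets $P\setminus\{0\}$, and therefore meets $N$ in a nonempty relatively open set. For a dense set of $k$ in this intersection, $t$ is a simple zero of $p(\cdot)k$. So the quadratic form $B(t)(k,k)-p(t)\Gamma(k)$ vanishes on $\ker p(t)$. By continuity this holds for all $t$ with $p(t)\ne0$.

(3) *Existence everywhere, and smoothness.* Substitute $k=(pe')e-(pe)e'$, where $p=p(x,t)$. Then (2.3) becomes a system of linear equations for the trace-free unknown $\Gamma_x$, indexed by $(t,e,e')$, whose coefficients are smooth in $x$. By (1), at any $x_0$ some finite square subsystem is invertible. Its solution is smooth near $x_0$. By (2) it solves the whole system on a dense set of nearby $x$, and hence at all nearby $x$. ∎

Let $\nabla$ be the torsion-free connection $\nabla_YZ=Z'Y+\Gamma(Y,Z)$. Where $p(\cdot,t)\ne0$, let $Y,Z$ be vector fields tangent to the level sets of $\varphi_t$. Differentiating $pZ=0$ and polarizing (2.3) gives $p\,\nabla_YZ=0$. So these level sets are totally geodesic.

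We call a geodesic of $\nabla$, with any regular parametrization, a *line*. Let $\tilde X$ be the universal cover of $X$.

LEMMA 2.4. *There is a local diffeomorphism $\Theta:\tilde X\to S^n$ that maps lines into great circles.*

*Proof.* Let $R$ be the curvature of $\nabla$. Since the level sets are totally geodesic, $R(u,v)v\in\ker p(x,t)$ for $u,v\in\ker p(x,t)$. Hence $u\wedge v\wedge R(u,v)v=0$ whenever $u,v$ span a nodal plane. At the points in (d) this holds on an open set of pairs, and so for all $u,v$. By continuity it holds at every $x$.

Since $\Gamma$ is trace-free, $\operatorname{tr}R(u,v)=0$. By the first Bianchi identity, $\operatorname{Ric}(v,w)=\operatorname{tr}(u\mapsto R(u,v)w)$ is symmetric. Put $A=\operatorname{Ric}/(n-1)$ and

$$W(u,v)w=R(u,v)w-A(v,w)u+A(u,w)v .$$

For $v\ne0$, the map $u\mapsto R(u,v)v$ induces on $\mathbb R^n/\mathbb Rv$ a map for which every nonzero vector is an eigenvector. It is therefore a scalar, and taking the trace shows that the scalar is $A(v,v)$. So $W(u,v)v=\beta(u,v)v$ with $\beta$ bilinear, and $\beta$ is skew because $W(v,v)=0$. Polarization gives

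$$W(u,v)w+W(u,w)v=\beta(u,v)w+\beta(u,w)v .$$

Both terms on the left have trace zero in $w$, while the right side has trace $(n+1)\beta(u,v)$. Thus $\beta=0$ and $W$ is totally skew. The first Bianchi identity now gives $W=0$.

The rest is Weyl's theorem [20], whose proof we recall. As $n\ge3$, the second Bianchi identity gives $(\nabla_uA)(v,w)=(\nabla_vA)(u,w)$. Together with $W=0$ and the symmetry of $A$, this says that the connection

$$D_u(Y,\rho)=(\nabla_uY+\rho u,\ \rho'u-A(u,Y))$$

on the sum of the tangent bundle and the trivial line bundle is flat. In a parallel frame over $\tilde X$, the section $(0,1)$ becomes a map $U:\tilde X\to\mathbb R^{n+1}$.

Since $D_u(0,1)=(u,0)$, the vector $U$ and its $n$ partial derivatives form a basis. So $\Theta=U/|U|$ is a local diffeomorphism. Along a geodesic with velocity $Y$ we have $U''=-A(Y,Y)U$, so $U$ stays in a plane. ∎

Composing $\Theta$ locally with a central projection, we obtain around each point a chart onto a ball $\Omega$ in which the lines are straight.

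LEMMA 2.5. *Every $\varphi_t$ is monotone on every line.*

*Proof.* Let $T_0$ be the set of $t$ for which the noncritical points of $\varphi_t$ are dense in $X$. Applying (c) at a countable dense set of points and using Baire's theorem, we see that $T_0$ is dense in $T$. Monotonicity passes to limits, so it suffices to treat $t\in T_0$. We work in a ball $\Omega$ as above.

(1) *For any $t$, if $p(u,t)\ne0$, then $\varphi_t$ is constant on $\Omega\cap(u+\ker p(u,t))$.*

We omit $t$. A chord tangent to a level set at a noncritical point stays in that level set as long as it meets no critical point. Let $p(u)k=0$ and $p(u)e=1$, and define $\lambda(\varepsilon)$ by $p(u+\varepsilon e)(k+\lambda(\varepsilon)e)=0$. If the segment $[u,u+sk]$ contains no critical point, then for small $\varepsilon$

$$\varphi\big(u+\varepsilon e+s(k+\lambda(\varepsilon)e)\big)=\varphi(u+\varepsilon e).$$

Differentiation at $\varepsilon=0$ gives $(1+s\lambda'(0))\,p(u+sk)e=1$. So $p$ cannot tend to zero along the chord, which proves (1).

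For $t\in T_0$, taking limits shows that every point of $\Omega$ lies on a hyperplane section on which $\varphi_t$ is constant.

(2) *For $t\in T_0$, if $\varphi_t$ is constant on a nondegenerate segment, it is constant on the whole chord.*

Approach the midpoint $u$ of the segment by noncritical points at which $\varphi_t\ne\varphi_t(u)$. Their hyperplanes miss the segment. A limit of these hyperplanes passes through $u$ and cannot be transversal to the segment, so it contains the chord. This proves (2).

Thus on any line of $X$ the function $\varphi_t$ is constant or nowhere locally constant. It therefore suffices to prove monotonicity on chords of $\Omega$.

(3) Suppose that $t\in T_0$ and $\varphi_t$ is not monotone on some chord. After replacing $\varphi$ by $-\varphi$ if necessary, its restriction to the chord has a local minimum at a point $u_0$. No hyperplane on which $\varphi_t$ is constant contains this chord. Hence the hyperplanes through points near $u_0$ meet the chord near $u_0$, and $u_0$ is a local minimum of $\varphi_t$ in $\Omega$.

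The nodal vectors at $u_0$ form a nonempty open cone. So we can choose a nodal $k$ such that $\varphi_t$ is not constant on the chord through $u_0$ in direction $k$. Put $\theta_\tau(s)=\varphi_\tau(u_0+sk)$.

We claim that for $u=u_0+sk$ and $u'=u_0+s'k$, with $s<s'$ both small, the vector $h$ in (2.1) is a positive multiple of $k$. Indeed, $k$ is nodal at $u$, with points $t_i$ close to those for $u_0$. By (1), each $\varphi_{t_i}$ is constant on the chord. So the $t_i$ are zeros of

$$\Delta(\tau)=\theta_\tau(s')-\theta_\tau(s),$$

and $p(\xi,t_i)k=0$. These zeros are simple, because $\Delta/(s'-s)$ is locally $C^1$-close to $p(u_0,\cdot)k$. The independent forms $p(\xi,t_i)$ therefore annihilate both $h$ and $k$, so $h\in\mathbb Rk$. Evaluating (2.1) at a fixed $\tau$ with $p(u_0,\tau)k\ne0$ shows that the multiple is positive. Consequently,

$$\Delta(\tau)\theta_\tau'(s)\ge0\ \text{ for all }\tau,\qquad\text{or}\qquad\Delta(\tau)\theta_\tau'(s')\ge0\ \text{ for all }\tau. \tag{2.4}$$

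Choose a small compact interval around $0$ on which $\theta_t\ge\theta_t(0)$, with strict inequality at both ends. By (c) there is a $\tau\in T_0$ with $\theta_\tau'(0)\neq0$, so close to $t$ that $\theta_\tau$ attains its minimum over the interval at an interior point $s_1$. Then $\theta_\tau(s_1)<\theta_\tau(0)$. Reversing $k$ if necessary, we may assume $s_1>0$.

Neither $\theta_t$ nor $\theta_\tau$ is constant on any interval. So there is an $s'$ slightly larger than $s_1$ with

$$\theta_\tau'(s')>0,\qquad\theta_\tau(s')<\theta_\tau(0),\qquad\theta_t(s')>\theta_t(0).$$

There is then an $s<0$ close to $0$ with

$$\theta_t'(s)<0,\qquad\theta_t(s)<\theta_t(s'),\qquad\theta_\tau(s)>\theta_\tau(s').$$

The first alternative in (2.4) fails at $t$ and the second at $\tau$. This is a contradiction. ∎

THEOREM 2.6. *Assume* (c), (d) *and the sign condition. Then every point of $X$ lies in the domain of a linearizing chart. If* (e) *also holds, there is a global linearizing chart.*

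*Proof.* The first assertion follows from Lemmas 2.4 and 2.5. Assume (e). By the *length* of a segment of a line in $\tilde X$ we mean the spherical length of its image under $\Theta$.

(1) *A sequence of segments in $\tilde X$ with convergent endpoints has a subsequence converging to a segment, possibly degenerate. The lengths converge, and so do the initial directions if the limit is nondegenerate.*

By Lemma 2.5 the projections of the segments to $X$ lie in a compact set $\hat K$. By (c) there are finitely many points $t_i$ and a constant $C$ such that

$$|v|\le C\sum_i|p(x,t_i)v|\qquad\text{for all } x\in\hat K,\ v\in\mathbb R^n.$$

Since each $\varphi_{t_i}$ is monotone on the segments, their Euclidean lengths are bounded. When parametrized by Euclidean arc length, they solve a fixed smooth second-order equation and remain in a compact subset of its phase space. This gives a $C^1$-convergent subsequence, and the lifts converge as well.

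(2) *Every segment has length less than $\pi$.*

Otherwise some segment of length $\pi$ joins a point $x$ to a point $x'$. Consider the unit directions at $x$ whose lines reach $x'$ at length $\pi$. This set is closed by (1). It is also open: nearby lines end near $x'$ at points with image $-\Theta(x)$, and $\Theta$ is locally injective. So it contains all directions.

Choose $v$ and $t$ with $p(x,t)v>0$. Applying Lemma 2.5 in the directions $v$ and $-v$ gives both $\varphi_t(x')>\varphi_t(x)$ and $\varphi_t(x')<\varphi_t(x)$, which is impossible.

(3) Fix $x\in\tilde X$. The set of points joined to $x$ by a segment is closed by (1), and it contains a neighborhood of $x$. It is open at each of its other points, since by (2) the images of the endpoints of nearby segments fill an open subset of $S^n$. Hence any two points of $\tilde X$ are joined by a segment.

On a nondegenerate segment some $\varphi_t$ has nonzero initial derivative, and by monotonicity it takes different values at the two ends. Distinct points of $\tilde X$ therefore have distinct projections, so $\tilde X=X$.

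By (2), $\Theta$ is injective, and its image contains no antipodal pair and contains the shorter arc between any two of its points. The cone over $\Theta(X)$ is thus open and convex and does not contain $0$. It lies in an open half-space, and central projection gives the required chart. ∎

To control the objective and the remaining constraints we need a dense set of nodal vectors.

LEMMA 2.7. *Under* (c) *and* (d\*), *the pairs $(x,k)$ with $k$ nodal at $x$ are dense in $X\times\mathbb R^n$.*

*Proof.* Fix $x$, and let $p(t_0)k_0=0$ at a point $t_0$ of rank two. We show that $k_0$ is a limit of nodal vectors. After a small change of $k_0$ within $\ker p(t_0)$, the zero $t_0$ is simple.

Choose a box $O$ around $t_0$ consisting of points of rank two, and an arbitrarily small neighborhood $V$ of $k_0$, with the following property. For $k\in V$, the zero set $N(k)$ of $p(\cdot)k$ in $O$ is a connected graph of simple zeros, depending smoothly on $k$. Put

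$$L(k)=\bigcap_{t\in N(k)}\ker p(t).$$

If $L(k)=\mathbb Rk$, then $k$ is nodal. Suppose instead that $\dim L(k)\ge2$ throughout $V$. Replace $V$ by a ball on which this dimension is minimal. Then $L$ is a smooth vector bundle.

For a smooth section $w$ of $L$ we have $p(t)w(k)=\mu(t,k)\,p(t)k$ with $\mu$ smooth. Differentiation in $k$ gives

$$p(t)\circ w'(k)=\mu(t,k)\,p(t)\qquad\text{for } t\in N(k).$$

So $\mu(t,k)$ is an eigenvalue of $w'(k)$, and is therefore constant on $N(k)$. This constant defines a linear form $m_k$ on $L(k)$, smooth in $k$, with $m_k(k)=1$. Its kernel $L_0(k)$ is a smooth bundle of positive rank.

For a section $w$ of $L_0$ we have $p(t)w(k)=\nu(t,k)(p(t)k)^2$ with $\nu$ smooth. Differentiation in $k$ shows that $w'(k)e\in L(k)$ for all $e$, and that

$$m_k(w'(k)e)=2\nu(t,k)\,p(t)e\qquad\text{for } t\in N(k).$$

If the left side were a nonzero form in $e$, then $p(t)$ would have constant direction along the hypersurface $N(k)$. This is impossible at points of rank two. Hence $w'(k)e\in L_0(k)$, and so $L_0$ is constant.

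A fixed nonzero vector of $L_0$ now gives a tangent function vanishing on $\bigcup_{k\in V}N(k)$. This set has interior points, contrary to (c). ∎

We can now strengthen the conclusion of Theorem 1.1.

THEOREM 2.8. *Assume* (a)–(d).

(i) *Let the almost-convex property hold, as it does under the hypothesis of Theorem* 1.1. *Then every point of $X$ lies in the domain of a linearizing chart. Under* (e) *there is a global one.*

(ii) *Let the almost-convex property and* (d\*) *hold. Then in every linearizing chart $f(u)<f(\hat u)$ implies*

$$f'(\hat u)(u-\hat u)<0,\qquad g_j'(\hat u)(u-\hat u)<0\ \text{ for all } j \text{ with } g_j(u)<g_j(\hat u). \tag{2.5}$$

*In particular, $f$ is pseudoconvex in the chart.*

(iii) *Under* (d\*) *and* (e), *the almost-convex property holds if and only if there is a global linearizing chart in which $f(u)<f(\hat u)$ implies* (2.5).

*Proof.* (i) Let $f(x)<f(\hat x)$. Apply the almost-convex property to the closed sets $\{j:g_j(x)\le g_j(\hat x)-1/m\}$, normalize the resulting vectors, and take a limit as $m\to\infty$. We obtain $h\ne0$ with

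$$f'(\hat x)h\le0,\qquad g_j'(\hat x)h\le0\ \text{ for all } j\text{ with } g_j(x)<g_j(\hat x). \tag{2.6}$$

By (b) this gives (2.1) for the pair $x,\hat x$. By (a), the pairs with different values of $f$ are dense in $X\times X$. The set of pairs satisfying (2.1) is closed, so the sign condition holds and Theorem 2.6 applies.

(ii) Let $f(u)<f(\hat u)$, and suppose first that $k=u-\hat u$ is nodal at $\hat u$. Take $h$ from (2.6). If $p(\hat u,t)k\neq0$, then by quasilinearity $\varphi_t(u)-\varphi_t(\hat u)$ is nonzero and has the same sign. Hence

$$(p(\hat u,t)k)\,(p(\hat u,t)h)\ge0\qquad\text{for all } t.$$

Since $k$ is nodal, $h$ is a positive multiple of $k$. This proves (2.5) with weak inequalities.

For each fixed $j$, the set of pairs with $f(u)<f(\hat u)$ and $g_j(u)<g_j(\hat u)$ is open. By Lemma 2.7 and continuity, the weak inequality for $g_j$ holds on all of this set. The almost-convex property with $\hat I=\{j\}$ gives $g_j'(\hat u)\neq0$. As $u$ may vary in an open set, the inequality is strict. The same argument with $\hat I=\emptyset$ applies to $f$.

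(iii) Necessity follows from (i) and (ii). Conversely, (2.5) is the almost-convex property with $h=u-\hat u$, and that property does not depend on the coordinates. ∎

## 3. APPLICATION TO NONLINEAR APPROXIMATION

Let $T\subset\mathbb R^d$ be bounded and open, with closure $Q$. Let $\varphi_t(x)$ and $p(x,t)$ be continuous on $X\times Q$, and let $\varphi$ be of class $C^\infty$ on $X\times T$. Given $F\in C(Q)$, we minimize the maximum norm $\|\varphi(x)-F\|$ over $X$. Let $Q^*(\hat x)$ be the set on which $|\varphi(\hat x)-F|$ attains its maximum. The local Kolmogorov criterion [13, (3.6)] is

$$\max_{t\in Q^*(\hat x)}(\varphi_t(\hat x)-F(t))\,p(\hat x,t)h\ge0\qquad\text{for all } h\in\mathbb R^n. \tag{3.1}$$

We consider two properties of the family.

(A) For every $F$, each local minimizer of $\|\varphi(x)-F\|$ is a global minimizer.

(B) For every $F$, each point satisfying (3.1) is a global minimizer.

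THEOREM 3.1. *Assume* (c) *and* (d). *If* (A) *or* (B) *holds, then every point of $X$ lies in the domain of a linearizing chart. If* (e) *is also assumed, then:*

(i) (A) *holds if and only if there is a global chart onto a convex open set in which all $\varphi_t$, $t\in Q$, are explicitly quasilinear.*

(ii) (B) *holds if and only if there is such a chart in which all $\varphi_t$, $t\in Q$, are pseudolinear.*

*Proof.* Let $\Delta=\varphi(x)-\varphi(\hat x)\ne0$ and $0<\delta\le M=\|\Delta\|$. Put

$$F=\varphi(\hat x)+M\max\{-1,\min\{1,\Delta/\delta\}\}.$$

Then $\|\varphi(\hat x)-F\|=M$ and $Q^*(\hat x)=\{|\Delta|\ge\delta\}$, while $\|\varphi(x)-F\|\le M-\delta$. So $\hat x$ is not a global minimizer.

Under (A) there are points $x_m\to\hat x$ with smaller error, and hence

$$\Delta(t)\,(\varphi_t(x_m)-\varphi_t(\hat x))>0\qquad\text{where } |\Delta(t)|\ge\delta. \tag{3.2}$$

Under (B) there is an $h$ with

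$$\Delta(t)\,p(\hat x,t)h>0\qquad\text{where } |\Delta(t)|\ge\delta. \tag{3.3}$$

In the first case let $h$ be a limit point of $(x_m-\hat x)/|x_m-\hat x|$. In both cases we have a unit vector $h$ with $\Delta\cdot p(\hat x,\cdot)h\ge0$ on $\{|\Delta|\ge\delta\}$. Letting $\delta\to0$ gives the sign condition, so Theorem 2.6 supplies the charts. Quasilinearity extends from $T$ to $Q$ by continuity. From now on we use a global chart.

(i) Assume (A). By (3.2), a nonconstant $\varphi_t$ is nowhere locally constant. Suppose that on some segment it equals $c$ at three distinct consecutive points $u_1,u_2,u_3$, and that $\varphi_t(u)\neq c$ at a point $u$ beyond $u_3$. We may assume $\varphi_t(u)>c$. Choose $v$ close to $u_2$ with $\varphi_t(v)\ne c$. As $v$ lies between $u_1$ and a point near $u$, we have $\varphi_t(v)>c$. But $u_3$ lies between $v$ and a point near $u$, so $\varphi_t(u_3)>c$, a contradiction. Thus $\varphi_t$ is explicitly quasilinear.

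Conversely, let all $\varphi_t$ be explicitly quasilinear, and let $u$ have smaller error than $\hat u$. At a point $v$ of the open segment between them, $\varphi_t(v)$ equals $\varphi_t(u)$ or lies strictly between $\varphi_t(u)$ and $\varphi_t(\hat u)$. In either case

$$|\varphi_t(v)-F(t)|<\|\varphi(\hat u)-F\|.$$

Since $Q$ is compact, $v$ has smaller error than $\hat u$. So $\hat u$ is not a local minimizer.

(ii) Assume (B). By (3.3), a nonconstant $\varphi_t$ has no critical point, so (1.2) holds. Conversely, let all $\varphi_t$ be pseudolinear, and let $u$ have smaller error than $\hat u$. On $Q^*(\hat u)$ the difference $\varphi_t(u)-\varphi_t(\hat u)$ has the sign of $F(t)-\varphi_t(\hat u)$. Thus $h=u-\hat u$ violates (3.1). ∎

In particular, under (c), (d), (e) and (A), one change of parameters makes the approximation problem quasiconvex for all $F$ at once.

EXAMPLES. (1) *Condition* (d) *cannot be omitted, for any $n\ge2$.* Let $X=\mathbb R^n$ and $Q=[0,1]$, and put

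$$\varphi_t(x)=\sum_{i=1}^nx_it^{i-1}+\varepsilon\,b(t)\,\chi(x).$$

Here $b$ is smooth, is supported in $(\tfrac12,1)$ and satisfies $b(\tfrac34)=1$. The function $\chi$ is smooth, has compact support and equals $x_2^2$ near $0$.

Every tangent function and every difference $\varphi(x)-\varphi(\hat x)$ has the form $\sum k_it^{i-1}+\eta b(t)$ with $|\eta|\le C\varepsilon|k|$, where $k=h$ or $k=x-\hat x$. For small $\varepsilon>0$ and $k\ne0$, such a function has at most $n-1$ zeros. Otherwise Rolle's theorem and a passage to the limit would give a nonzero polynomial of degree less than $n$ whose derivatives of orders $0,\dots,n-1$ all have zeros.

The tangent spaces are therefore Haar spaces. So (3.1) forces a nonzero error to alternate at $n+1$ points, and a better approximation would give a difference with $n$ zeros. Thus (B) holds, and so does (A), because local minimizers satisfy (3.1). Conditions (c) and (e) hold as well. By (3.3), the problem with objective $\varphi_0$ and constraints $\pm\varphi_t$ has the almost-convex property.

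Suppose that $\Phi$ were a linearizing chart at $0$. By (1.2), the map $\Gamma=\Phi'(0)^{-1}\Phi''(0)$ would satisfy (2.3) at $0$. For $t<\tfrac12$ we have $B=0$. Part (1) of the proof of Lemma 2.3, which uses only (c) and $n\ge2$, then gives $\Gamma(k,k)\in\mathbb Rk$ for all $k$. Hence $B(0,t)$ vanishes on $\ker p(0,t)$ for every $t$. But for $t=\tfrac34$ and $k=(-\tfrac34,1,0,\dots,0)$ we have $p(0,t)k=0$ and $B(0,t)(k,k)=2\varepsilon$.

(2) *For smooth families,* (c) *cannot be replaced by linear independence of the partial derivatives.* Let $Q$ consist of two disjoint closed unit squares, with coordinates $(t_1,t_2)$ on each. On the first use the family of Example 1, as a function of $t_1$. On the second use $y_1+y_2t_1+y_3t_2$ with new parameters $y$. Then (B), (d) and (e) hold. The slice $y=0$ is an intersection of level sets. A linearizing chart at $0$ would map it onto a convex set, and would thus restrict to a linearizing chart for Example 1.

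We close with a comparison with earlier work. Krabs [12, 13] and Brosowski and Wegmann [3] characterized (B) by the existence of tangent functions with prescribed signs, as in (3.3). The later theory of invexity, due to Hanson [11], Craven [5] and Martin [15], likewise describes sufficiency by the existence of an unspecified direction for each pair of points. Craven observed that changes of variables in convex problems produce such directions, and work on hidden convexity such as [9] assumes that a change of variables exists. For a single function, connectedness of sublevel sets is obtained in [18], and a global normal form under a Polyak–Łojasiewicz inequality in [1]. We know of no earlier result that derives a common change of variables for the objective and the constraints from the sufficiency of first-order conditions.

In approximation theory, the sufficiency parts of Theorem 3.1 are essentially known: see Dunham's betweenness property [8], and Peiris and Sukhorukova [16] for quasilinear families. The new statement is that, under (c)–(e), there are no other examples. The theorems of Mairhuber [14], Dunham [7] and Braess [2] show that Haar spaces and their nonlinear analogues essentially exist only in one variable. Theorem 3.1 concerns the weaker properties (A) and (B), which do occur in several variables.

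The geometric tools also have precedents. Pirio [17] and Goldberg and Lychagin [10] showed that $n+2$ foliations by hypersurfaces in general position determine a projective connection, whose flatness is the condition for linearizing them. Here the existence of a common connection and its flatness are both deduced from the sign condition. Testing third derivatives in Lemma 2.3 is an idea from Douglas's geometry of paths [6]. The curvature argument in Lemma 2.4 is a projective form of Cartan's axiom of planes [4], and the continuity argument in Theorem 2.6 is of the kind used by Tietze [19] for locally convex sets.
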